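\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,enumitem,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Loc}{\mathcal{L}}
\newcommand{\prof}{\operatorname{prof}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ERB}{G_{\mathrm{bip}}}
\newcommand{\aC}{\alpha_{\rm COMP}}

\title{Fast Small-Space Algorithms with Sequential Output\\ Are No Better than Local Ones on Sparse Random Instances}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lower bounds for random optimization problems usually assume that the algorithm is local, of low degree, or online. We prove a bound that assumes only limited resources and a fixed output order. Take any random constraint system with $\Theta(n)$ variables, independent constraints of fixed arity $r$, and constant average degree. The algorithm has read-only random access to the adjacency lists, runs in time $T$ with $S$ bits of memory, and writes its assignment to a write-only tape in a fixed order of the variables. Suppose that
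\[
(T/n)^{r+2}\,S^2\le n^{1/2-\kappa}
\]
for some $\kappa>0$. We show that, except with probability $\exp(-n^{\Omega(1)})$, the empirical distribution of the output on variables and on constraints is arbitrarily close to that of a local algorithm. Conversely, every local algorithm can be approximated in linear time and logarithmic space. This equivalence is unconditional, holds at every degree, and does not use the Overlap Gap Property.

Known limits of local algorithms thus become time--space lower bounds in this model. For $\gamma$-balanced independent sets in $\ERB(n,d/n)$ with $d$ a large constant, let $\aC=n\log d/(\gamma d)$. Size $(1-\epsilon)\aC$ is reached in linear time and logarithmic space, while size $(1+\epsilon)\aC$ requires time $n^{9/8-o(1)}$ in space $n^{o(1)}$. We deduce similar bounds for independent sets in $G(n,d/n)$ and for random $k$-SAT, with $d$ and $k$ large.
\end{abstract}

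\section{Introduction}

This paper asks how well an algorithm can solve a sparse random optimization problem when its time and memory are limited but its method is not.

The standard example is the independent set problem. For a large constant $d$, the largest independent set of $G(n,d/n)$ has about $2n\log d/d$ vertices with high probability (whp)~\cite{Fri90}. Known efficient algorithms find half as many. Whether this factor of two can be reduced is the sparse form of a question of Karp~\cite{Kar76}. A negative answer would imply $P\ne NP$, so the evidence comes from restricted classes. Local algorithms stop at half the optimum~\cite{GS14,RV17}, and so do low-degree polynomials~\cite{Wei22,HS25} and online algorithms~\cite{GKW25}.

\paragraph{Restrictions on the Method} Each of these classes prescribes how the algorithm works. Local and low-degree algorithms react mildly to a small change of the input. Online algorithms must commit before they see all of it. A three-line program escapes both descriptions: it scans the graph, computes a checksum, and uses the checksum as the seed of some further computation. One would like a lower bound that depends on what a program consumes, and therefore covers all such programs at once.

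\subsection{Random Bipartite Graphs}

The starting point of this work is the paper of Dhawan, K{\i}z{\i}lda\u{g} and Maitra~\cite{DKM25}. The graph $\ERB(n,p)$ has two sides $L,R$ of size $n$, and each cross pair is an edge independently with probability $p$. For $\gamma\in(0,\frac12]$, an independent set $I$ is \emph{$\gamma$-balanced} if one side contains $\gamma|I|$ of its vertices, up to rounding. For $p=d/n$, put
\[
\aC=\frac{n\log d}{\gamma d}.
\]
Perkins and Wang~\cite{PW24} showed that, as $d\to\infty$, the optimum is about $\aC/(1-\gamma)$, while local and low-degree algorithms reach about $\aC$. The paper~\cite{DKM25} found the same ratio for online algorithms when $p$ is constant. Both papers conjecture that no polynomial-time algorithm does better.

In the sparse case, the best known algorithm makes one pass over the graph and keeps two counters. So there is a more basic question. Can \emph{any} algorithm with comparable resources pass $\aC$? We show that none can, provided it writes its answer in a fixed order. The reason has nothing to do with independent sets.

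\subsection{Summary of Main Results}

We consider random systems of independent constraints with fixed arity $r$ and constant average degree. The \emph{profile} of an assignment records how often each value appears on the variables, and each tuple of values on the constraints. It determines, for example, the number of satisfied constraints and the size of a set on each side of a bipartition. A \emph{sequential program} has read-only random access to the adjacency lists and writes its assignment in a fixed order on a write-only tape. It may be randomized and nonuniform.

\begin{theorem}[Informal, see Theorems~\ref{thm:upper} and~\ref{thm:main}]\label{thm:informal}
For every such system and every $\kappa\in(0,\frac12)$, the following achieve the same profiles, up to arbitrarily small error:
\begin{enumerate}[label=(\roman*),nosep]
\item local algorithms;
\item sequential programs with time $O(n)$ and space $O(\log n)$;
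\item sequential programs whose time $T$ and space $S$ satisfy $(T/n)^{r+2}S^2\le n^{1/2-\kappa}$.
\end{enumerate}
\end{theorem}

Programs of the third kind can read the whole input polynomially many times, in an adaptive order, and every output symbol can depend on every constraint. The theorem says that this does not improve the profile. It applies at every degree, including those at which the best performance of local algorithms is unknown. Where that performance is known, we get a threshold.

\begin{theorem}[Informal, see Corollary~\ref{cor:bal}]
Let $d$ be a sufficiently large constant. In $\ERB(n,d/n)$, a sequential program finds a $\gamma$-balanced independent set of size $(1-\epsilon)\aC$ whp in time $O(n)$ and space $O(\log n)$. To reach $(1+\epsilon)\aC$ with nonvanishing probability, a sequential program needs $T\sqrt S\ge n^{9/8-o(1)}$.
\end{theorem}

Corollary~\ref{cor:other} treats $G(n,d/n)$ and random $k$-SAT. These bounds are polynomial, so they do not settle the conjectures of~\cite{PW24,DKM25}, and they do not apply to constant $p$. Even in logarithmic space, a superpolynomial bound would separate $L$ from $NP$.

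\subsection{Proof Overview}

As in the method of Borodin and Cook~\cite{BC82}, we cut the output into blocks of length $\ell$. A typical block is produced by about $T\ell/n$ queries, starting from a memory state of $S\ll\ell$ bits. We call this state, together with the answers to the queries, the \emph{view} of the block. The state may depend on the entire input, and the total length of all the states is far too large to guess.

\paragraph{Removing the memory} We run the program on an auxiliary instance and fix, or \emph{pin}, the views of a small random set of blocks. Given a fresh instance, each block then samples a memory state on its own. It runs its piece of the program and alters a few of the answers, so that its view has exactly the right conditional law.

The main step shows that blocks joined by a constraint also get the right \emph{joint} law. The logarithm of the likelihood ratio is at most a sum of two terms. The first measures coordination through memory. It is small because a block has only $S$ bits of state, while many more than $S^2$ of its constraints lead to pinned blocks. The second measures alterations of answers that two blocks both read. It is small because any answer read by many blocks is pinned. We obtain an algorithm that computes each value separately with $o(\sqrt n)$ queries.

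\paragraph{Passing to a tree} With so few queries an algorithm sees no cycle, and its queries to distant variables amount to shared randomness. It is therefore a mixture of local algorithms. A mixture is not enough for problems with global constraints: taking all of $L$ or all of $R$ by a coin flip is balanced on average. We therefore follow two independent constraints through the whole proof. This controls the variance of the mixture and yields a single local algorithm.

\subsection{Open Problems}

\paragraph{More Memory} With $O(n\log n)$ bits, a nonuniform program can store a typical instance and write an optimal solution in time $O(n)$. Does Theorem~\ref{thm:informal} hold for $T=n^{1+o(1)}$ and all $S\le n^{1-\kappa}$?

\paragraph{Other Models} Our proof needs an output order that does not depend on the instance. It would be interesting to remove this condition, and to treat quantum programs.

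\paragraph{Dense Graphs} For constant $p$ a whole solution fits in polylogarithmic memory, so cutting the output into blocks gives nothing. A different idea is needed there.

\section{Algorithmic Barriers and Time--Space Tradeoffs: Prior Work}

\paragraph{Random Optimization} Gamarnik and Sudan~\cite{GS14} introduced the Overlap Gap Property to limit local algorithms, and Rahman and Vir\'ag~\cite{RV17} obtained the sharp constant for independent sets. The method was extended to low-degree polynomials~\cite{GJW20,Wei22,BH21,HS25} and to online algorithms~\cite{GKW25,DKM25,DDK26}. These proofs rely on the geometry of a particular problem, usually at large degree or arity. Ours is a simulation that makes no reference to the objective, and geometry enters only through the results quoted in Section~\ref{sec:cor}. Our class does not contain all online algorithms, since those may have unlimited memory.

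\paragraph{Time--Space Tradeoffs} The Borodin--Cook method gives polynomial tradeoffs for sorting~\cite{BC82}, finding unique elements~\cite{Bea91}, finding many collisions~\cite{Din20}, and printing a satisfying assignment of a worst-case formula~\cite{MW19}. See~\cite{YZ24} for a different method for deterministic oblivious programs. A Borodin--Cook proof shows that a short piece of the computation rarely produces many correct outputs. This step is unavailable for approximate optimization, because any $o(n)$ values extend to a nearly optimal assignment.

\paragraph{Borrowed Ideas} Conditioning on a few random variables to remove correlations is known as pinning or correlation rounding~\cite{Mon08,BRS11,RT12}. The version closest to ours is that of Brand\~ao and Harrow for graphs of high degree~\cite{BH13}. Our views overlap and do not become independent, so we work with a deficiency in place of entropy. Trading advice for fixed input coordinates is the idea behind presampling~\cite{Unr07,CDGS18}. The bit-by-bit alteration is Marton's coupling~\cite{Mar86}. Our intermediate algorithms are local computation algorithms in the sense of~\cite{RTVX11}. Proposition~\ref{prop:tree} adapts the birthday argument of~\cite{GR02} and the treatment of distant queries in~\cite{GHL16}, and Theorem~\ref{thm:upper} is the standard simulation of~\cite{PR07}. The new ingredient is Proposition~\ref{prop:memory}.

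\section{Main Results}

A \emph{model} consists of an arity $r\ge2$, a finite alphabet $\Sigma$, a finite set $\mathcal C$ of variable classes, and a finite set of constraint types. Each constraint type $\tau$ has a signature $(c_1,\dots,c_r)\in\mathcal C^r$ and a density $d_\tau>0$. The model is fixed as $n\to\infty$, and implicit constants may depend on it. Logarithms are natural.

The set of variables is $V=\mathcal C\times[n]$. A \emph{potential constraint} is a tuple $e=(\tau;v_1,\dots,v_r)$ in which the $v_i$ are distinct and $v_i$ has class $c_i$. An \emph{instance} $y$ has one bit $y_e$ for each potential constraint, indicating its presence. Under the law $\pi$, these bits are independent and
\[
\pi(y_e=1)=p_e:=d_\tau/n^{r-1}.
\]
For example, $\ERB(n,d/n)$ has classes $L,R$ and one constraint type, of signature $(L,R)$ and density $d$.

A \emph{site} of $y$ is a variable or a present constraint. The type of a variable is its class, and we put $d_c=1$ for each class $c$. Let $\Lambda$ be the sum of the densities of all site types. The \emph{profile} of an assignment $x\in\Sigma^V$ is the vector
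\[
\prof(y,x)_{\tau,\sigma}=\frac1n\,\#\{\text{sites of $y$ of type $\tau$ on which $x$ takes the values $\sigma$}\}.
\]
It has a fixed dimension. We use the Euclidean distance.

\subsection{Algorithmic Setting}

\begin{definition}\label{def:program}
A \emph{sequential program} with space $S\ge1$ is a directed graph with at most $2^S$ nodes and a designated start node. There are three kinds of node.
\begin{enumerate}[nosep]
\item A query node names a variable $v$ and branches on the list of all present constraints containing $v$.
\item An output node writes a symbol of $\Sigma$ and has one successor.
\item A halting node ends the computation.
\end{enumerate}
The program has time $T$ if on every instance it visits at most $T$ nodes and writes exactly $|V|$ symbols. These are the values of the variables in an order fixed in advance. A randomized program is a distribution over programs that is independent of the instance.
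\end{definition}

This is the usual branching program model. It includes random access machines with read-only adjacency lists, a one-way write-only output tape, and $S$ bits of memory, counting registers and a clock. Computation between queries is free.

The \emph{Poisson tree} of class $c$ has a root variable of class $c$. For each constraint type $\tau$ and each position $i$ with $c_i=c$, the root occupies position $i$ in an independent $\mathrm{Poisson}(d_\tau)$ number of child constraints of type $\tau$. The other variables of these constraints are roots of independent Poisson trees. The Poisson tree of a constraint type $\tau$ is one constraint of that type whose $r$ variables are roots of independent Poisson trees.

\begin{definition}
Give the variables of a Poisson tree independent uniform labels in $[0,1]$. A \emph{local algorithm} assigns to each variable a symbol that is a fixed measurable function of its labelled neighborhood of some finite radius. The $(\tau,\sigma)$ entry of its profile is $d_\tau$ times the probability that the root site of the Poisson tree of type $\tau$ receives the values $\sigma$. Let $\Loc$ be the closure of the set of these profiles.
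\end{definition}

The entries of every vector in $\Loc$ sum to $\Lambda$. The set $\Loc$ need not be convex.

\subsection{Algorithmic Results}

\begin{theorem}\label{thm:upper}
Fix a model, $\varphi\in\Loc$ and $\epsilon>0$. There is a randomized sequential program with time $O(n)$ and space $O(\log n)$ whose output has profile within $\epsilon$ of $\varphi$ whp. The constants depend on $\varphi$ and $\epsilon$.
\end{theorem}

The main theorem is the converse, for a much larger budget.

\begin{theorem}\label{thm:main}
Fix a model and $\epsilon,\kappa>0$. For all large $n$, the output $x$ of any randomized sequential program with
\begin{equation}\label{eq:budget}
(T/n)^{r+2}S^2\le n^{1/2-\kappa}
\end{equation}
satisfies, for $y\sim\pi$,
\[
\PP\bigl[\dist(\prof(y,x),\Loc)>\epsilon\bigr]\le\exp\bigl(-n^{\kappa/(3r+9)}\bigr).
\]
\end{theorem}

\subsection{Consequences}

A program outputs a set of vertices by writing its indicator vector.

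\begin{corollary}\label{cor:bal}
For $\gamma\in(0,\frac12]$ and $\epsilon\in(0,1)$ there is $d_0$ such that the following hold in $\ERB(n,d/n)$ for every fixed $d\ge d_0$ and $\kappa>0$.
\begin{enumerate}[label=(\alph*)]
\item A deterministic sequential program with time $O(n)$ and space $O(\log n)$ outputs a $\gamma$-balanced independent set of size $(1-\epsilon)\aC$ whp.
\item For large $n$, a randomized sequential program with $T^4S^2\le n^{9/2-\kappa}$ outputs a $\gamma$-balanced independent set of size at least $(1+\epsilon)\aC$ with probability at most $\exp(-n^{\kappa/15})$.
\end{enumerate}
\end{corollary}

By random $k$-SAT of density $\alpha$ we mean the model with one class and one constraint type of density $\alpha2^{-k}$ for each of the $2^k$ sign patterns.

\begin{corollary}\label{cor:other}
Fix $\epsilon,\kappa>0$. A randomized sequential program satisfying~\eqref{eq:budget} succeeds with probability $o(1)$ at each of the following tasks.
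\begin{enumerate}[label=(\alph*)]
\item With $r=2$ and $d\ge d_0(\epsilon)$ fixed: finding an independent set of size $(1+\epsilon)n\log d/d$ in $G(n,d/n)$.
\item With $r=k\ge k_0$ fixed: satisfying all but a fraction $\nu$ of the clauses of random $k$-SAT of density $5\cdot2^k\log k/k$, where $\nu=\nu(k)>0$ is a suitable constant.
\end{enumerate}
\end{corollary}

\section{Achievability Result: Proof of Theorem~\ref{thm:upper}}

Choose a local algorithm with profile within $\epsilon/3$ of $\varphi$. Modify it to return a default symbol when the relevant neighborhood has more than $C$ variables or is not a tree. Neighborhoods in a Poisson tree are almost surely finite, so for a large constant $C$ the profile moves by at most $\epsilon/3$.

Draw the labels in advance, as the randomness of the program. For each variable in turn, the program explores its neighborhood, stops if it sees more than $C$ variables, and writes the prescribed symbol. This takes $O(1)$ steps per variable and $O(\log n)$ bits of memory.

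The neighborhoods of two random sites converge in law to independent Poisson trees. Hence the mean of the profile converges to that of the modified algorithm, and its variance tends to zero. Chebyshev's inequality finishes the proof. \qed

\section{Impossibility Result: Proof of Theorem~\ref{thm:main}}

The bound is uniform over programs, so it suffices to treat deterministic ones. Put $t=T/n\ge1$ and
\begin{equation}\label{eq:param}
\omega=n^{\kappa/(3r+9)},\qquad \ell=\omega^{3r+6}S^2t^{r+1},\qquad h=2\omega t\ell,\qquad m=\frac{|V|}{\ell},\qquad \theta_0=\frac1{\omega^3t}.
\end{equation}
We omit rounding, which affects only constants. From~\eqref{eq:budget} and $r\ge2$,
\begin{equation}\label{eq:rel}
\ell\le h\le\frac{2\sqrt n}{\omega^2},\qquad \ell\theta_0^r\ge\omega^6S^2,\qquad \ell\ge\omega^{12}St^3,\qquad \theta_0m\ge\theta_0\ell\ge\omega^9.
\end{equation}
We call a quantity \emph{negligible} if it is at most $n^{O(1)}e^{-\omega/2}$ in absolute value.

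Split the variables, in output order, into $m$ consecutive \emph{blocks} of size $\ell$. Call an instance \emph{regular} if:
\begin{enumerate}[label=(R\arabic*)]
\item\label{R1} for each type $\tau$, the number of constraints of that type is within $n^{2/3}$ of $d_\tau n$;
\item\label{R2} each variable lies in at most $\omega$ constraints, and each block meets at most $3r\Lambda\ell$ sites;
\item\label{R3} for any two blocks, possibly equal, at most $\omega$ constraints contain a variable of the first and a different variable of the second.
\end{enumerate}
Note that $\sum_{e\ni v}p_e\le r\Lambda$ for each variable $v$, and that the count in~\ref{R3} has mean $O(\ell^2/n)=O(1)$. By Chernoff bounds and a union bound, an instance fails to be regular with probability at most $e^{-2\omega}$.

An \emph{$h$-probe algorithm} computes the value of each variable $v$ with its own decision tree $\mathcal D_v$, which makes at most $h$ queries of the kind in Definition~\ref{def:program}. The family $(\mathcal D_v)$ may be random, but is independent of the instance. For a vector $\varphi$, write $\varphi^{\otimes2}=\varphi\varphi^{\mathsf T}$. The theorem follows from two propositions, proved in Sections~\ref{sec:memory} and~\ref{sec:tree}.

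\begin{proposition}\label{prop:memory}
Let $\Omega$ be a set of regular instances with $\pi(\Omega)\ge e^{-2\omega}$. Suppose the output of the program has profile $\varphi_n+o(1)$, uniformly on $\Omega$. Then there is an $h$-probe algorithm whose output $\tilde x$ on $\tilde y\sim\pi$ satisfies
\[
\E\bigl[\prof(\tilde y,\tilde x)^{\otimes2}\bigr]=\varphi_n^{\otimes2}+o(1).
\]
\end{proposition}

\begin{proposition}\label{prop:tree}
Let $\tilde x$ be the output on $\tilde y\sim\pi$ of an $h$-probe algorithm with $h=o(\sqrt n)$. Then there is a random vector $\Phi\in\Loc$ with
\[
\E\bigl[\prof(\tilde y,\tilde x)^{\otimes2}\bigr]=\E\bigl[\Phi^{\otimes2}\bigr]+o(1).
\]
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Suppose the bound fails for infinitely many $n$, and restrict to these. With probability at least $e^{-\omega}/2$, the instance is regular and the profile is more than $\epsilon$ from $\Loc$. Profiles on regular instances lie in a bounded set, which is covered by $(\log n)^{O(1)}$ cubes of side $1/\log n$. One of these cubes gives a set $\Omega$ as in Proposition~\ref{prop:memory}. Take $\varphi_n$ to be the profile on one member of $\Omega$. Then $\dist(\varphi_n,\Loc)>\epsilon$, and by~\ref{R1} the entries of $\varphi_n$ sum to $\Lambda+o(1)$.

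The propositions give $\E[\Phi^{\otimes2}]=\varphi_n^{\otimes2}+o(1)$. The entries of $\Phi$ sum to $\Lambda$, so summing each row gives $\E\Phi=\varphi_n+o(1)$. Taking traces then gives $\E\|\Phi-\varphi_n\|^2=o(1)$. As $\Phi\in\Loc$, this is a contradiction.
\end{proof}

\subsection{Removing the Memory: Proof of Proposition~\ref{prop:memory}}\label{sec:memory}

In this subsection $y$ has law $P=\pi(\cdot\mid\Omega)$. Write $p_e(1)=p_e$ and $p_e(0)=1-p_e$.

\subsubsection{Views and Pinning}

For a block $j$ and a node $a$, define a decision tree $\mathcal D_{j,a}$ as follows. It first queries every variable of block $j$. It then follows the program from $a$ until the program has written $\ell$ symbols, has made $\omega t\ell$ steps, or halts. It returns the symbols written, padded to length $\ell$ with a default symbol. This tree makes at most $h$ queries. We regard a query to $v$ as reading, one at a time and in a fixed order, the bits $y_e$ with $v\in e$ that the tree has not yet read.

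Let $a_j(y)$ be the node reached just after block $j-1$ has been written, with $a_1$ the start node. The \emph{view} $w_j$ consists of $a_j(y)$ and the bits read by $\mathcal D_{j,a_j(y)}$ on $y$, with their values. We write $e\in w_j$ if $y_e$ is among these bits.

Let $x^\circ$ be the assignment returned by these $m$ trees. Its restriction to block $j$ is a function of $w_j$. At most $T/(\omega t\ell)\le m/\omega$ blocks are cut short, so by~\ref{R2},
\begin{equation}\label{eq:trunc}
\prof(y,x^\circ)=\varphi_n+o(1)\quad\text{uniformly on }\Omega.
\end{equation}

For $J\subseteq[m]$, let $W_J=(w_j)_{j\in J}$, and let $F_J$ be the set of bits read in these views. Let $P(W_J)$ be the probability under $P$ of the observed value of $W_J$. Define the \emph{deficiency} and its increments by
\[
D(J)=\log\frac{\prod_{e\in F_J}p_e(y_e)}{P(W_J)},\qquad \delta_j(J)=D(J\cup\{j\})-D(J).
\]
Both are functions of $y$. They are at most $n^{O(1)}$ in absolute value, since every instance has probability at least $\exp(-n^{O(1)})$. Explicitly,
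\begin{equation}\label{eq:delta}
P(w_j\mid W_J)=e^{-\delta_j(J)}\prod_{e\in w_j\setminus F_J}p_e(y_e).
\end{equation}
A \emph{$\theta$-random} set contains each block independently with probability $\theta$, independently of $y$.

\begin{lemma}\label{lem:theta}
There is $\theta\in[\theta_0,2\theta_0]$ such that a $\theta$-random set $J$ satisfies $\sum_j\E|\delta_j(J)|\le6mS$.
\end{lemma}

\begin{proof}
Fix $J$ and $W_J$. For each node $a$, the products in~\eqref{eq:delta} sum to one over the leaves of $\mathcal D_{j,a}$ that are consistent with $W_J$. There are at most $2^S$ nodes, so $\E[e^{\delta_j(J)}\mid W_J]\le2^S$. By Jensen's inequality,
\[
\E\,\delta_j(J)\le S,\qquad \E\,\delta_j(J)^+\le\log(1+2^S)\le2S.
\]
Since $D(\varnothing)=0$, the first bound gives $\E D(J)\le|J|S$. Also $D(J)\ge\log\pi(\Omega)\ge-2\omega$.

Let $g(\theta)=\E D(J)$ for a $\theta$-random set $J$. By~\eqref{eq:rel},
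\[
g(2\theta_0)-g(\theta_0)\ge-2\omega-\theta_0mS\ge-2\theta_0mS.
\]
Hence $g'(\theta)\ge-2mS$ for some $\theta\in[\theta_0,2\theta_0]$. Differentiating the product measure gives $(1-\theta)g'(\theta)=\sum_j\E\,\delta_j(J)$. The lemma follows from $|\delta|=2\delta^+-\delta$.
\end{proof}

From now on $J$ is $\theta$-random for this $\theta$, and $Z=(J,W_J)$. The bits in $F_J$ are called \emph{pinned}.

\subsubsection{The Probe Algorithm}

Fix a value of $Z$. Under $P(\cdot\mid Z)$, the view $w_j$ can be generated in order: first the node $a_j$, then the bits. When an unpinned bit $e$ is read, let $q_{j,e}(b)$ be the conditional probability that it equals $b$, given $Z$, $a_j$ and the earlier bits of $w_j$.

The algorithm samples $Z$ in advance, independently of its input $\tilde y\sim\pi$. To compute the value of a variable $v$ in block $j$, it does the following, with coins that are private to $v$.
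\begin{enumerate}
\item Sample a node $a$ from the conditional law of $a_j$ given $Z$, and run $\mathcal D_{j,a}$.
\item When the tree reads a pinned bit, supply the value recorded in $Z$.
\item When it reads an unpinned bit $e$, let $b=\tilde y_e$. Supply $b$ with probability $\min\{1,q_{j,e}(b)/p_e(b)\}$, and supply $1-b$ otherwise. Here $q_{j,e}$ is evaluated on $a$ and the values supplied so far.
\item Return the symbol that the tree assigns to $v$.
\end{enumerate}
Each query of the tree needs one query to $\tilde y$, so this is an $h$-probe algorithm. In step 3, averaged over $\tilde y_e$, the value $b$ is supplied with probability
\[
\min\{p_e(b),q_{j,e}(b)\}+\bigl(q_{j,e}(b)-p_e(b)\bigr)^+=q_{j,e}(b).
\]
Thus the \emph{simulated view} of $v$, which consists of $a$ and the supplied bits, has the law of $w_j$ given $Z$.

Returning to the true views, define for $e\in w_j\setminus F_J$
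\[
\rho_{j,e}=\frac{q_{j,e}(y_e)}{p_e(y_e)},\qquad\text{and let}\qquad \lambda_j=\sum_{e\in w_j\setminus F_J}\log^+\rho_{j,e}.
\]
Then $\lambda_j\le n^{O(1)}$, and~\eqref{eq:delta} becomes
\begin{equation}\label{eq:rho}
P(a_j\mid Z)\prod_{e\in w_j\setminus F_J}\rho_{j,e}=e^{-\delta_j(J)}.
\end{equation}

\begin{lemma}\label{lem:lambda}
$\sum_j\E\lambda_j=O\bigl(m\sqrt{Sh}\bigr)$.
\end{lemma}

\begin{proof}
Let $K_{j,e}$ be the Kullback--Leibler divergence of $q_{j,e}$ from $p_e(\cdot)$, and let $K_j=\E\sum_{e\in w_j\setminus F_J}K_{j,e}$. Taking logarithms and expectations in~\eqref{eq:rho} gives $K_j=H(a_j\mid Z)-\E\,\delta_j(J)$, where $H$ denotes entropy. So $\sum_jK_j\le7mS$ by Lemma~\ref{lem:theta}.

Consider one bit, and abbreviate $p=p_e(1)$, $q=q_{j,e}(1)$ and $K=K_{j,e}$. The inequality $u\log(u'/u)\le u'-u$ shows that the conditional mean of $\log^+(1/\rho_{j,e})$ is at most $|q-p|$. Hence the conditional mean of $\log^+\rho_{j,e}$ is at most $K+|q-p|$. Since $(\sqrt q-\sqrt p)^2\le K$,
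\[
|q-p|\le(\sqrt q-\sqrt p)^2+2\sqrt p\,|\sqrt q-\sqrt p|\le K+2\sqrt{pK}.
\]
Every view satisfies $\sum_{e\in w_j}p_e\le r\Lambda h$. By Cauchy--Schwarz, $\E\lambda_j\le2K_j+2\sqrt{r\Lambda hK_j}$. Sum over $j$, using the concavity of the square root and $S\le h$.
\end{proof}

\subsubsection{Comparing Joint Laws}

A \emph{potential site} is a variable or a potential constraint. Let $B(s)$ be the set of blocks that a potential site $s$ meets, and let $B_{<j}(s)=\{i\in B(s):i<j\}$. An ordered pair $(s,s')$ is \emph{separated} if all the variables of $s$ and $s'$, listed with repetition, lie in different blocks. For such a pair write $B=B(s)\cup B(s')$.

Let $\hat y$ be the instance obtained from $\tilde y$ by overwriting the pinned bits with their values in $Z$. We define two measures on tuples $(z,s,s',w)$, where $(s,s')$ is separated and $w$ lists one view for each block of $B$:
\begin{align*}
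P^*(z,s,s',w)&=n^{-2}\,\PP\bigl[Z=z,\ s\text{ and }s'\text{ are sites of }y,\ W_B=w\bigr],\\
Q^*(z,s,s',w)&=n^{-2}\,\PP\bigl[Z=z,\ s\text{ and }s'\text{ are sites of }\hat y,\ \text{their variables have simulated views }w\bigr].
\end{align*}
For a separated pair of sites of $y$, call an unpinned bit \emph{shared} if it is read in at least two of the views $w_j$ with $j\in B$. Define
\[
\Gamma(s,s')=\sum_{j\in B}\delta_j(J)-\bigl(D(J\cup B)-D(J)\bigr),\qquad
\Xi(s,s')=\sum_{j\in B}\ \sum_{\text{shared }e\in w_j}\log^+\rho_{j,e}.
\]

\begin{lemma}\label{lem:ratio}
For every $y\in\Omega$, every $J$, and every separated pair of sites of $y$,
\[
\log\frac{P^*(Z,s,s',W_B)}{Q^*(Z,s,s',W_B)}\le\Gamma(s,s')+\Xi(s,s').
\]
\end{lemma}

\begin{proof}
Fix the values of $Z$ and $W_B$, and put $\Pi=\prod_{e\in F_B\setminus F_J}p_e(y_e)$. By the definition of $D$,
\begin{equation}\label{eq:true}
P(W_B\mid Z)=\Pi\exp\bigl(D(J)-D(J\cup B)\bigr).
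\end{equation}

Consider the event that the simulated views equal $W_B$ and that $\tilde y_e=y_e$ for every shared bit. On this event $s$ and $s'$ are sites of $\hat y$. Indeed, the bit of a constraint is read by all of its $r\ge2$ blocks, so it is pinned or shared.

The target views determine all the distributions $q_{j,e}$. Given $Z$, the event is therefore an intersection of independent events, one for each sampled node and one for each bit of $F_B\setminus F_J$. A bit read only by block $j$ contributes the factor $q_{j,e}(y_e)=p_e(y_e)\rho_{j,e}$. A shared bit contributes $p_e(y_e)\prod_j\min\{1,\rho_{j,e}\}$, where the product is over its readers in $B$. Since $\min\{1,\rho\}=\rho\exp(-\log^+\rho)$, the event has conditional probability
\[
\Pi\,e^{-\Xi(s,s')}\prod_{j\in B}\Bigl(P(a_j\mid Z)\prod_{e\in w_j\setminus F_J}\rho_{j,e}\Bigr)
=\Pi\exp\Bigl(-\Xi(s,s')-\sum_{j\in B}\delta_j(J)\Bigr),
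\]
by~\eqref{eq:rho}. Dividing~\eqref{eq:true} by this quantity proves the lemma.
\end{proof}

The next two lemmas bound the two terms. In both, the sum is over the separated pairs of sites of $y$.

\begin{lemma}\label{lem:Gamma}
$\E\sum_{(s,s')}\Gamma(s,s')=o(n^2)$.
\end{lemma}

\begin{lemma}\label{lem:Xi}
$\E\sum_{(s,s')}\Xi(s,s')=o(n^2)$.
\end{lemma}

We first use them to finish the proof of the proposition.

\begin{proof}[Proof of Proposition~\ref{prop:memory}]
By~\ref{R2} and~\ref{R3}, a regular instance has $O(nm\omega+m\ell^2)=o(n^2)$ pairs of sites that are not separated. A direct count gives the same bound in expectation for $\tilde y$. By~\ref{R1}, the total mass of $P^*$ is $|P^*|=\Lambda^2+o(1)$.

The views in $W_J$ query at most $|J|h$ variables. So at most $|J|h\omega$ pinned bits equal one in $Z$. Given $Z$, the number of pinned bits that equal one in $\tilde y$ is a sum of independent indicators with mean at most $r\Lambda|J|h$. Now $\E|J|^2=O(\theta^2m^2)$, and $\theta mh\omega=O(n/\omega)$ by~\eqref{eq:param}. Hence the number of constraints on which $\hat y$ and $\tilde y$ differ is $o(n)$ in $L^2$. In particular $|Q^*|=\Lambda^2+o(1)$.

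For $u,u'\ge0$ we have $(\sqrt u-\sqrt{u'})^2\le u\log(u/u')-u+u'$. Summing this and applying Lemmas~\ref{lem:ratio}--\ref{lem:Xi},
\[
\sum\bigl(\sqrt{P^*}-\sqrt{Q^*}\bigr)^2\le n^{-2}\,\E\sum_{(s,s')}\bigl(\Gamma(s,s')+\Xi(s,s')\bigr)-|P^*|+|Q^*|=o(1).
\]
By Cauchy--Schwarz, $\sum|P^*-Q^*|=o(1)$.

Finally, fix $(\tau,\sigma)$ and $(\tau',\sigma')$. Consider the tuples in which $s,s'$ have types $\tau,\tau'$ and the views assign them the values $\sigma,\sigma'$. By~\eqref{eq:trunc}, their mass under $P^*$ is $(\varphi_n)_{\tau,\sigma}(\varphi_n)_{\tau',\sigma'}+o(1)$. By the first two paragraphs, their mass under $Q^*$ is $\E[\prof(\tilde y,\tilde x)_{\tau,\sigma}\prof(\tilde y,\tilde x)_{\tau',\sigma'}]+o(1)$. The two masses differ by $o(1)$.
\end{proof}

\subsubsection{Coordination through Memory: Proof of Lemma~\ref{lem:Gamma}}

The point is that a random set hardly changes in law when a random member of a well-spread family is added to it.

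\begin{lemma}\label{lem:spread}
Let $A_1,\dots,A_N\subseteq[m]$ have size at most $r$, with each block in at most $\mu$ of them. Let $f$ be a function on subsets of $[m]$, and suppose that $N$, $\mu$ and $\max|f|$ are at most $n^{O(1)}$. Then, up to a negligible term,
\[
\Bigl|\sum_{i=1}^N\E_J\bigl[f(J\cup A_i)-f(J)\bigr]\Bigr|\le\omega\Bigl(\sqrt{r\mu N\theta^{-r}}+r\mu\theta^{-r}\Bigr)\,\E_J|f(J)|.
\]
\end{lemma}

\begin{proof}
The set $J\cup A_i$ has the law of $J$ conditioned on $A_i\subseteq J$. So the sum equals $\E_J[f(J)Y]$, where
\[
Y=\sum_{i=1}^N\bigl(\theta^{-|A_i|}\mathbf 1\{A_i\subseteq J\}-1\bigr).
\]
Color the sets greedily with $r\mu$ colors so that sets of the same color are disjoint. The terms of one color are independent and centered, with absolute value and variance at most $\theta^{-r}$. If there are $N'$ of them, Bernstein's inequality shows that their sum exceeds $\omega(\sqrt{N'\theta^{-r}}+\theta^{-r})$ in absolute value with probability at most $2e^{-\omega/2}$. Summing over colors and using Cauchy--Schwarz, $|Y|\le\omega(\sqrt{r\mu N\theta^{-r}}+r\mu\theta^{-r})$ outside an event of negligible probability. On that event $|fY|\le n^{O(1)}$.
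\end{proof}

Fix $y\in\Omega$. This fixes the sites and the functions $\delta_j$, while $J$ remains $\theta$-random. Write $\|f\|=\E_J|f(J)|$ and
\[
\eta=\omega^{3/2}(\ell\theta^r)^{-1/2},\qquad\text{so that}\qquad\eta S\le\omega^{-3/2}
\]
by~\eqref{eq:rel}. We suppress negligible terms, of which there are only polynomially many. Lemma~\ref{lem:spread} applies to two kinds of family.
\begin{enumerate}[label=(\Alph*)]
\item\label{famA} The sets $B_{<j}(s)$, as $s$ ranges over any collection of sites that meet block $j$. Here $N=O(\ell)$ by~\ref{R2} and $\mu=\omega$ by~\ref{R3}. The bound is $O(\eta\ell)\|f\|$.
\item\label{famB} The sets $B(s)$, as $s$ ranges over any collection of sites. Here $N=O(n)$, and $\mu=O(\ell)=O(n/\ell)$ by~\ref{R2} and~\eqref{eq:rel}. The bound is $O(\eta n)\|f\|$.
\end{enumerate}

Add the blocks of $s$ and then those of $s'$ to $J$, one at a time. This gives $\Gamma=\Gamma_1+\Gamma_2+\Gamma_3$, where
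\begin{align*}
\Gamma_1&=\sum_{j\in B(s)}\bigl[\delta_j(J)-\delta_j(J\cup B_{<j}(s))\bigr],\\
\Gamma_2&=\sum_{j\in B(s')}\bigl[\delta_j(J)-\delta_j(J\cup B(s))\bigr],\\
\Gamma_3&=\sum_{j\in B(s')}\bigl[\delta_j(J\cup B(s))-\delta_j(J\cup B(s)\cup B_{<j}(s'))\bigr].
\end{align*}
We claim that the terms with a given $j$ contribute $O(\eta n\ell)\|\delta_j\|$ to each of the three sums $\sum_{(s,s')}\E_J\Gamma_i$.

For $\Gamma_1$, fix $s'$ and apply~\ref{famA} to the sum over $s$, with $f=\delta_j$. There are $O(n)$ choices of $s'$.

For $\Gamma_2$, fix $s'$ and apply~\ref{famB} to the sum over $s$, with $f=\delta_j$. There are $O(\ell)$ sites $s'$ that meet block $j$.

For $\Gamma_3$, fix $s$ and apply~\ref{famA} to the sum over $s'$, with $f_s(J)=\delta_j(J\cup B(s))$. The total is $O(\eta\ell)\sum_s\|f_s\|$. Applying~\ref{famB} to $|\delta_j|$ gives $\sum_s\|f_s\|=O(n)\|\delta_j\|$. This proves the claim.

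Now sum over $j$ and average over $y$. By Lemma~\ref{lem:theta},
\[
\Bigl|\E\sum_{(s,s')}\Gamma(s,s')\Bigr|=O(\eta n\ell\cdot mS)=O(\eta Sn^2)=o(n^2).\qquad\qed
\]

\subsubsection{Shared Bits: Proof of Lemma~\ref{lem:Xi}}

Put $M=\omega/\theta\le\omega^4t$. For fixed $y$, a bit that is read in more than $M$ views is unpinned with probability at most $e^{-\omega}$. So, outside an event of negligible probability, every unpinned bit is read in at most $M$ views. Since $\Xi\le n^{O(1)}$, we may ignore that event.

Fix a block $j$ and an unpinned bit $e\in w_j$. The term $\log^+\rho_{j,e}$ occurs in $\Xi(s,s')$ only if $B$ contains $j$ and another block $j'$ that reads $e$. There are at most $M$ choices of $j'$. By~\ref{R3}, there are $O(\omega n)$ pairs in which one site meets both $j$ and $j'$. By~\ref{R2}, there are $O(\ell^2)=O(n)$ pairs in which one site meets $j$ and the other meets $j'$. Therefore
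\[
\sum_{(s,s')}\Xi(s,s')=O(M\omega n)\sum_j\lambda_j.
\]
By Lemma~\ref{lem:lambda}, \eqref{eq:param} and~\eqref{eq:rel}, the expectation is
\[
O\bigl(\omega^5tn\cdot m\sqrt{Sh}\bigr)=O\Bigl(n^2\omega^{11/2}\sqrt{St^3/\ell}\Bigr)=O\bigl(n^2\omega^{-1/2}\bigr).\qquad\qed
\]

\subsection{Passing to a Tree: Proof of Proposition~\ref{prop:tree}}\label{sec:tree}

The estimates below are uniform over algorithms. We may therefore condition on the family $(\mathcal D_v)$ and assume that it is deterministic.

\paragraph{The local algorithms} For each $u\in V$, let $\mathbb T_u$ be an independent Poisson tree of the class of $u$, whose root has the \emph{name} $u$. Every other tree variable in this proof gets an independent name, uniform among the $n$ elements of $V$ in its class. Let $\mathbb F=(\mathbb T_u)_{u\in V}$.

Let $o$ be a variable named $v$ in a further Poisson tree. The \emph{run from $o$} executes $\mathcal D_v$ and keeps a set of \emph{seen} variables, initially $\{o\}$. When $u$ is queried, the run \emph{opens} the seen variable named $u$ if there is one, and otherwise opens the root of $\mathbb T_u$. Opening a variable marks it and all variables in its constraints as seen, and answers the query with these constraints, written in terms of names. If two variables seen by the run have the same name, the run stops with a default symbol.

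Names can be read off from uniform labels. So for fixed $\mathbb F$ this is a local algorithm of radius at most $h$. Let $\Phi$ be its profile, a function of $\mathbb F$.

\paragraph{Two experiments} Fix site types $\tau,\tau'$. In the \emph{ideal} experiment, sample $\mathbb F$ and independent Poisson trees of these two types. Perform the runs from all variables of the two root sites. There are $k\le2r$ runs. The two trees are independent given $\mathbb F$, so the root sites receive the values $\sigma,\sigma'$ with probability
\[
\E[\Phi_{\tau,\sigma}\Phi_{\tau',\sigma'}]/(d_\tau d_{\tau'}).
\]
In the \emph{real} experiment, choose independent uniform potential sites $s,s'$ of these types. Sample $\tilde y\sim\pi$ conditioned on their presence, and run $\mathcal D_v$ for each of their variables. By linearity of expectation, they receive the values $\sigma,\sigma'$ with probability
\[
\E[\prof(\tilde y,\tilde x)_{\tau,\sigma}\prof(\tilde y,\tilde x)_{\tau',\sigma'}]/(d_\tau d_{\tau'})+o(1).
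\]
A \emph{transcript} lists the two named sites and all queries and answers. It remains to show that the two experiments have transcripts at total variation distance $o(1)$.

\paragraph{Collisions are rare} A \emph{collision} is a pair of distinct variables with the same name, each seen by at least one ideal run. Perform the runs one after another in some order, revealing children and names only when needed. The results of the runs do not depend on this order. Call the order \emph{bad} if some random name, when it is revealed, equals the name of a variable seen earlier.

The expected number of seen variables is $O(h)$. Choose $K$ with $h=o(K)$ and $K=o(\sqrt n)$. A given order is then bad with probability $O(h/K)+K^2/n=o(1)$.

A collision between two randomly named variables makes every order bad. Any other collision is between the root of some $\mathbb T_u$ and a randomly named variable. The run that opened this root had seen no variable named $u$ at that time. So every order that begins with this run is bad. There are at most $(2r)!$ orders, and hence a collision has probability $o(1)$.

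\paragraph{Comparing transcripts} Fix a transcript that can occur in the ideal experiment without a collision. Let $U$ be its set of queried names, and let $\mathcal H$ be its set of constraints other than the two root sites. For $u$ of class $c$, let $\Delta_u$ be the sum of $d_{\tau''}$ over all constraint types $\tau''$ and positions of class $c$. The named child constraints of a variable named $u$ form a Poisson process with total intensity $\Delta_u$, and with intensity $p_e$ at each potential constraint $e\ni u$. So the ideal experiment yields this transcript, without a collision, with probability at most
\[
n^{-k}\prod_{e\in\mathcal H}p_e\prod_{u\in U}e^{-\Delta_u}.
\]

The real experiment yields the same transcript if it chooses the same sites, all constraints in $\mathcal H$ are present, and no other constraint apart from the chosen sites meets $U$. Since $\sum_{e\ni u}p_e\le\Delta_u$ and $p_e=O(1/n)$, this has probability at least
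\[
n^{-k}\prod_{e\in\mathcal H}p_e\prod_{u\in U}\prod_{e\ni u}(1-p_e)\ \ge\ \bigl(1-O(h/n)\bigr)\,n^{-k}\prod_{e\in\mathcal H}p_e\prod_{u\in U}e^{-\Delta_u}.
\]
The total variation distance is therefore at most the probability of a collision plus $O(h/n)$, which is $o(1)$. \qed

\section{Thresholds: Proofs of Corollaries~\ref{cor:bal} and~\ref{cor:other}}\label{sec:cor}

We use three published limits of local algorithms. Each holds for every finite radius.
\begin{enumerate}[label=(L\arabic*)]
\item\label{L1} \cite[Theorem~9]{PW24}. Suppose a local algorithm that knows the bipartition always produces an independent set. Let it select the root of the $\mathrm{Poisson}(d)$ tree with probability $\beta_L$ or $\beta_R$, according to the side of the root. Then $\min\{\beta_L/\gamma,\ \beta_R/(1-\gamma)\}\le(1+o_d(1))\log d/(\gamma d)$.
\item\label{L2} \cite{RV17}. A local algorithm that produces an independent set of the $\mathrm{Poisson}(d)$ tree, without knowing a bipartition, selects the root with probability at most $(1+o_d(1))\log d/d$.
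\item\label{L3} \cite{BH21}. For each large $k$ there is $\nu_0>0$ such that every local algorithm satisfies all but a fraction $\nu_0$ of the clauses of a random $k$-SAT formula of density $5\cdot2^k\log k/k$ only with probability $o(1)$. (The constant $5$ may be replaced by anything above approximately $4.911$.)
\end{enumerate}

\begin{proof}[Proof of Corollary~\ref{cor:bal}]
(a) We use the algorithm analyzed in~\cite{PW24}, with a quota. Select the first $(1-\epsilon)\gamma\aC$ vertices of $L$. Then scan $R$, selecting each vertex that has no selected neighbor until $(1-\epsilon)(1-\gamma)\aC$ have been taken. Two counters suffice. The number of eligible vertices of $R$ is binomial with mean $(1+o(1))nd^{\epsilon-1}$. For large $d$ this is more than twice the quota, so the quota is met whp.

(b) Put $\beta=\log d/(\gamma d)$ and $\xi=\epsilon\gamma\beta/10$. By symmetry, suppose the output is an independent set with densities at least $(1+\epsilon)\gamma\beta-o(1)$ in $L$ and $(1+\epsilon)(1-\gamma)\beta-o(1)$ in $R$. If its profile were within $\xi$ of $\Loc$, some local algorithm would have a profile within $2\xi$ of it. Under that algorithm, the root is selected together with a neighbor with probability at most $2\xi$.

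Deselect every such vertex. The result is a local algorithm that always produces an independent set, with
\[
\beta_L\ge(1+\epsilon/2)\gamma\beta,\qquad\beta_R\ge(1+\epsilon/2)(1-\gamma)\beta.
\]
For large $d$ this contradicts~\ref{L1}. So the profile of a successful output is more than $\xi$ from $\Loc$, and Theorem~\ref{thm:main} with $r=2$ gives the bound.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:other}]
(a) Use one class and one constraint type of density $d/2$. Forgetting the order within each constraint gives $G(n,p)$ with $p=d/n-O(n^{-2})$, which is at total variation distance $o(1)$ from $G(n,d/n)$. The Poisson tree of this model is the $\mathrm{Poisson}(d)$ tree with independently oriented edges, and a local algorithm can generate such orientations from its labels. Now argue as in Corollary~\ref{cor:bal}(b), with~\ref{L2} in place of~\ref{L1}.

(b) The fraction of clauses violated by a local algorithm converges in probability to the probability that it violates the root clause of the Poisson tree, averaged over sign patterns. This limit is the same whether the number of clauses is fixed or binomial, and the order of the literals in a clause can again be generated from the labels. By~\ref{L3}, every profile in $\Loc$ violates a fraction at least $\nu_0$ of the clauses. Take $\nu=\nu_0/2$ and apply Theorem~\ref{thm:main} with a sufficiently small error.
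\end{proof}

\begin{thebibliography}{CDGS18}
\small
\bibitem[BRS11]{BRS11} B. Barak, P. Raghavendra and D. Steurer. Rounding semidefinite programming hierarchies via global correlation. FOCS 2011.
\bibitem[Bea91]{Bea91} P. Beame. A general sequential time-space tradeoff for finding unique elements. \emph{SIAM J. Comput.} 20 (1991).
\bibitem[BC82]{BC82} A. Borodin and S. Cook. A time-space tradeoff for sorting on a general sequential model of computation. \emph{SIAM J. Comput.} 11 (1982).
\bibitem[BH13]{BH13} F. Brand\~ao and A. Harrow. Product-state approximations to quantum ground states. STOC 2013.
\bibitem[BH21]{BH21} G. Bresler and B. Huang. The algorithmic phase transition of random $k$-SAT for low degree polynomials. FOCS 2021. arXiv:2106.02129.
\bibitem[CDGS18]{CDGS18} S. Coretti, Y. Dodis, S. Guo and J. Steinberger. Random oracles and non-uniformity. EUROCRYPT 2018.
\bibitem[DDK+26]{DDK26} A. Dhawan, N. U. Dinh, E. C. K{\i}z{\i}lda\u{g}, N. Maitra and B. A. \c{S}ahin. Algorithmic phase transition for large independent sets in dense hypergraphs. arXiv:2605.05618.
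\bibitem[DKM25]{DKM25} A. Dhawan, E. C. K{\i}z{\i}lda\u{g} and N. Maitra. Sharp online hardness for large balanced independent sets. arXiv preprint, August 2025.
\bibitem[Din20]{Din20} I. Dinur. Tight time-space lower bounds for finding multiple collision pairs and their applications. EUROCRYPT 2020.
\bibitem[Fri90]{Fri90} A. Frieze. On the independence number of random graphs. \emph{Discrete Math.} 81 (1990).
\bibitem[GJW20]{GJW20} D. Gamarnik, A. Jagannath and A. S. Wein. Low-degree hardness of random optimization problems. FOCS 2020.
\bibitem[GKW25]{GKW25} D. Gamarnik, E. C. K{\i}z{\i}lda\u{g} and L. Warnke. Optimal hardness of online algorithms for large independent sets. arXiv:2504.11450.
\bibitem[GS14]{GS14} D. Gamarnik and M. Sudan. Limits of local algorithms over sparse random graphs. ITCS 2014.
\bibitem[GR02]{GR02} O. Goldreich and D. Ron. Property testing in bounded degree graphs. \emph{Algorithmica} 32 (2002).
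\bibitem[GHL+16]{GHL16} M. G\"o\"os, J. Hirvonen, R. Levi, M. Medina and J. Suomela. Non-local probes do not help with many graph problems. DISC 2016.
\bibitem[HS25]{HS25} B. Huang and M. Sellke. Strong low degree hardness for stable local optima in spin glasses. arXiv:2501.06427.
\bibitem[Kar76]{Kar76} R. M. Karp. The probabilistic analysis of some combinatorial search algorithms. In \emph{Algorithms and Complexity: New Directions and Recent Results}, 1976.
\bibitem[Mar86]{Mar86} K. Marton. A simple proof of the blowing-up lemma. \emph{IEEE Trans. Inform. Theory} 32 (1986).
\bibitem[MW19]{MW19} D. M. McKay and R. R. Williams. Quadratic time-space lower bounds for computing natural functions with a random oracle. ITCS 2019.
\bibitem[Mon08]{Mon08} A. Montanari. Estimating random variables from random sparse observations. \emph{European Trans. Telecommun.} 19 (2008).
\bibitem[PR07]{PR07} M. Parnas and D. Ron. Approximating the minimum vertex cover in sublinear time and a connection to distributed algorithms. \emph{Theoret. Comput. Sci.} 381 (2007).
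\bibitem[PW24]{PW24} W. Perkins and Y. Wang. On the hardness of finding balanced independent sets in random bipartite graphs. SODA 2024. Numbering as in arXiv:2307.13921.
\bibitem[RT12]{RT12} P. Raghavendra and N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. SODA 2012.
\bibitem[RV17]{RV17} M. Rahman and B. Vir\'ag. Local algorithms for independent sets are half-optimal. \emph{Ann. Probab.} 45 (2017).
\bibitem[RTVX11]{RTVX11} R. Rubinfeld, G. Tamir, S. Vardi and N. Xie. Fast local computation algorithms. ICS 2011.
\bibitem[Unr07]{Unr07} D. Unruh. Random oracles and auxiliary input. CRYPTO 2007.
\bibitem[Wei22]{Wei22} A. S. Wein. Optimal low-degree hardness of maximum independent set. \emph{Math. Stat. Learn.} 4 (2022).
\bibitem[YZ24]{YZ24} H. Yu and W. Zhan. Randomized vs.\ deterministic separation in time-space tradeoffs of multi-output functions. ITCS 2024.
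\end{thebibliography}

\end{document}
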